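\documentclass[11pt,letterpaper]{article}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Sample-Optimal Alignment for Offline Third-Person Imitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In offline third-person imitation, an agent transfers a known policy to an isomorphic Markov Decision Process by watching the states that an expert visits there. Zweig and Bruna showed that, under a spectral condition called friendliness, polynomially many observations suffice to align the frequently visited states. We determine the optimal number of observations up to a universal constant, in all of their parameters at once. It is attained by a fast spectral algorithm and does not depend on the size of the state space. We then remove the structural conditions, giving a quasipolynomial-time algorithm that competes with the best learner on every instance.
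\end{abstract}

\section{Introduction}

A policy is tied to the representation of states on which it was learned. When that representation changes, the agent may understand its task perfectly and still not know which state it is in. Third-person imitation \citep{stadie} isolates this difficulty by assuming that the source and target domains differ only by an unknown relabeling of states.

\citet{zb} gave a finite-sample guarantee for the offline version of this problem. Their algorithm discards the states of occupancy below a threshold $t$ and aligns the remaining $k$ states through the singular vectors of a rescaled transition matrix. The guarantee involves two friendliness parameters $\alpha,\beta$ of that matrix, the distance $g$ from $t$ to the nearest occupancy, the pseudospectral gap $\lambda$, and the discount $\gamma$. Their main theorem is stated with an unspecified polynomial. Tracing its proof, the number of observations for failure probability $\delta$ is of order
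\begin{equation}\label{eq:old}
\frac1\lambda\left(\frac{k^8}{t^3\alpha^8\beta^8}+\frac1{g^2}\right)\log\frac{|S|}{\delta(1-\gamma)}~.
\end{equation}
They leave the right dependence on these parameters open. We study two regimes:
\begin{itemize}
\item In the \textbf{friendly} regime (Sections \ref{sec:upper} and \ref{sec:lower}), we keep their hypotheses and show that the sample complexity of alignment is, up to a universal constant,
\begin{equation}\label{eq:rate}
m_\star:=\frac{k}{t\alpha^2\beta^2}\log\frac1\delta+\frac{t}{\lambda g^2}\log\frac1{t\delta}+\frac1\lambda\log\frac{\lambda}{1-\gamma}
\end{equation}
(Theorems \ref{thm:main} and \ref{thm:lower}). For instance, when $\alpha,t,g$ are of order $1/k$ and $\beta,\lambda,\gamma,\delta$ are constant, \eqref{eq:old} is of order $k^{19}\log|S|$ and \eqref{eq:rate} is of order $k^4$.
\item In the \textbf{unrestricted} regime (Section \ref{sec:general}), we first replace friendliness by the weaker requirement that near-symmetries preserve the policy (Theorem \ref{thm:margin}). We then drop all structural conditions. If any learner reaches loss $\epsilon$, a quasipolynomial-time learner reaches loss $5\epsilon/(1-\gamma)$ with polynomial overhead in observations (Theorem \ref{thm:universal}).
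\end{itemize}

\paragraph{A Motivating Example:}
Suppose a warehouse robot knows the floor plan and the route it should follow, but every location tag has been replaced. It is given a log of the tags scanned by a worker who follows the same route. Three things can make a long log necessary. Two aisles may be used in almost the same way. A location may be visited just often enough to matter, while many others fall just short. Finally, the worker may take a long time to get from the entrance to the busy part of the floor. These are the three terms of \eqref{eq:rate}.

\paragraph{Summary of Contributions:}
Our main result is the rate \eqref{eq:rate}, with an efficient algorithm and a matching lower bound. The chief technical step shows that once the occupancies are known within a constant factor, the rescaled transition matrix can be estimated at a rate free of the mixing time. The lower bound rests on an explicit chain in which a very small asymmetry produces a large friendliness parameter. The unrestricted results reduce noisy alignment to exact graph isomorphism.

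\section{Setup}

\subsection{Preliminaries}

A \emph{source} consists of a finite reward-free MDP $(S,A,P,p_0)$, a discount $\gamma\in(0,1)$ and a policy $\phi$, all known to the learner. We write $P_\phi(i,j)=\sum_a\phi(a|i)P(j|i,a)$. The state occupancy of $\phi$ is $\mu^T=(1-\gamma)\sum_{r\ge0}\gamma^rp_0^TP_\phi^r$.

We label the target states by the same set $S$, so that an isomorphism is a permutation $\pi$ sending target labels to source labels. A superscript denotes relabeling: $B^\pi(i,j)=B(\pi(i),\pi(j))$ for a matrix, $\phi^\pi(\cdot|i)=\phi(\cdot|\pi(i))$ for a policy, and likewise for vectors and dynamics. The target MDP is $(S,A,P^{\pi_*},p_0^{\pi_*})$ for an unknown $\pi_*$, and the correctly transferred policy is $\phi_*=\phi^{\pi_*}$.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms. The letter $C$ denotes a universal constant that may change between occurrences. Running times count arithmetic operations, with cubic cost for an SVD.

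\subsection{Observation Setting}

The expert plays $\phi_*$ in the target and restarts with probability $1-\gamma$ at each step. The learner sees only the states $X_1,\dots,X_m$. These form a Markov chain with initial law $p_0^{\pi_*}$ and kernel $M^{\pi_*}$, where
\[
M=(1-\gamma)\one p_0^T+\gamma P_\phi~.
\]
The chain $M$ has stationary distribution $\mu$, and it is ergodic on the support of $\mu$, which it never leaves. Spectral quantities and hitting times refer to this support. We write $Q_{ij}=\mu_iM_{ij}$, and $M^*$ for the adjoint of $M$ in $L^2(\mu)$.

\subsection{Imitation Objective}

Let $\rho_{\psi,\pi}$ be the state-action occupancy of a policy $\psi$ in the MDP relabeled by $\pi$. We use the loss of \citet{zb},
\[
\ell_\pi(\psi)=\|\rho_{\phi^\pi,\pi}-\rho_{\psi,\pi}\|_1~,
\]
evaluated at $\pi=\pi_*$. It is comparable to the average disagreement between policies, by a standard argument in the spirit of \citet{kl}.

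\begin{lemma}\label{lem:loss}
Let $d_\pi(\psi)=\sum_i\mu_i^\pi\|\phi^\pi(\cdot|i)-\psi(\cdot|i)\|_1$. Then $d_\pi(\psi)/2\le\ell_\pi(\psi)\le d_\pi(\psi)/(1-\gamma)$.
\end{lemma}
\begin{proof}
Take $\pi$ to be the identity, and let $\nu$ be the state occupancy of $\psi$. The flow equations give $\mu_j-\nu_j=\gamma\sum_{i,a}P(j|i,a)(\rho_\phi-\rho_\psi)(i,a)$, so $\|\mu-\nu\|_1\le\gamma\ell$. Also
\[
(\rho_\phi-\rho_\psi)(i,a)=\mu_i\big(\phi(a|i)-\psi(a|i)\big)+(\mu_i-\nu_i)\psi(a|i)~.
\]
Hence $|\ell-d|\le\|\mu-\nu\|_1\le\gamma\ell$.
\end{proof}

\section{Related Work}

Occupancy matching as an objective for imitation follows \citet{ho}, and \citet{sun} analyze imitation from states alone within a single domain. Across domains, \citet{kim} align MDPs using auxiliary tasks, and \citet{fickinger} recover policies up to isometry by optimal transport.

The closest work is \citet{zb}, whose bound is to our knowledge the best available for this problem. The model, the thresholding of states, and the use of singular vectors of the rescaled matrix are all theirs. They build on the spectral matching of \citet{umeyama} and the friendly graphs of \citet{aflalo}, and they point out the connection to graph isomorphism. Our spectral algorithm is a variant of theirs with a burn-in and sample splitting, and the gain comes from a different analysis.

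The rescaled matrix is also estimated by \citet{hsu} and \citet{wk}, with bounds that depend on the mixing of the chain. \citet{bensimon} avoid such dependence for a different loss, a R\'enyi divergence rate between kernels. Our argument uses classical potential theory \citep{af}, including the comparison between the capacities of a chain and those of its symmetrization \citep{gl}.

\section{Offline Imitation with Friendly Chains}\label{sec:upper}

\subsection{Markov Chain Alignment}

Fix a threshold $t>0$ and call the states of $I_t=\{i:\mu_i\ge t\}$ \emph{heavy}. A learner \emph{aligns the heavy states} if it outputs $\pi_*^{-1}(i)$ for every $i\in I_t$. We recall the definitions used by \citet{zb}.

\begin{definition}[Rescaled matrix]
$L_t$ is the matrix with entries $\sqrt{\mu_i/\mu_j}\,M_{ij}$ for $i,j\in I_t$.
\end{definition}

\begin{definition}[Friendliness]
A square matrix is \emph{$(\alpha,\beta)$-friendly} if consecutive singular values differ by at least $\alpha$, and every unit right singular vector $v$ has $|v^T\one|\ge\beta$. We always orient an SVD so that $V^T\one\ge0$.
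\end{definition}

\begin{definition}[Pseudospectral gap]
$\gamma_{ps}=\max_{r\ge1}(1-\|M^r\|_0^2)/r$, where $\|\cdot\|_0$ is the operator norm on the mean-zero functions in $L^2(\mu)$.
\end{definition}

Call a source \emph{regular} with parameters $(k,\alpha,\beta,t,g,\lambda,\gamma)$ if its discount is $\gamma$ and
\begin{enumerate}
\item[(R1)] $L_t$ is $(\alpha,\beta)$-friendly,
\item[(R2)] $1\le|I_t|\le k$, and $|\mu_i-t|\ge g$ for all $i\in S$,
\item[(R3)] $\gamma_{ps}\ge\lambda$.
\end{enumerate}
These are the hypotheses behind \eqref{eq:old}. Throughout we take $\alpha,\beta\in(0,1]$, $0<g\le t\le1$, $0<\delta\le1/2$ and $1-\gamma\le\lambda\le1$. The last condition costs nothing: the nontrivial eigenvalues of $M^*M=(1-\gamma)\one p_0^T+\gamma M^*P_\phi$ are at most $\gamma$, so $\gamma_{ps}\ge1-\gamma$ always holds.

\subsection{Stability of friendly matrices}

We first identify the part of the estimation error that matters for alignment. The starting identity is the usual one of singular vector perturbation theory \citep{wedin}.

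\begin{lemma}\label{lem:stable}
Let $L=U\Sigma V^T$ be $(\alpha,\beta)$-friendly, let $b=V^T\one$, and let $\hat L=L+E=\hat U\hat\Sigma\hat V^T$. If
\[
\Gamma:=\|EV\diag(b)\|_F+\|E^TU\diag(b)\|_F\le\frac{\alpha\beta}{16}~,
\]
then $\|\hat VV^T-\Id\|_F<1/2$.
\end{lemma}
\begin{proof}
Put $a_{ij}=\hat v_i^Tv_j$ and $\varepsilon_j=\|Ev_j\|+\|E^Tu_j\|$. Then $\sum_jb_j^2\varepsilon_j^2\le\Gamma^2$, and so $\|E\|_F^2\le\sum_j\varepsilon_j^2\le(\alpha/16)^2$. By Weyl's inequality, $|\hat\sigma_i-\sigma_j|\ge\alpha|i-j|/2$ for $i\ne j$. From $\hat L^T\hat L-L^TL=\hat L^TE+E^TL$ we get
\[
(\hat\sigma_i^2-\sigma_j^2)a_{ij}=\hat\sigma_i\hat u_i^TEv_j+\sigma_j\hat v_i^TE^Tu_j~,
\qquad\text{so}\qquad |a_{ij}|\le\frac{2\varepsilon_j}{\alpha|i-j|}\quad(i\ne j)~.
\]
The sum of $r^{-2}$ over the nonzero integers is less than $4$. Using Cauchy--Schwarz for the second bound,
\[
\sum_j\sum_{i\ne j}a_{ij}^2\le\frac{16}{\alpha^2}\sum_j\varepsilon_j^2\le\frac1{16}~,
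\qquad
\Big|\sum_{j\ne i}a_{ij}b_j\Big|\le\frac{4\Gamma}{\alpha}\le\frac\beta4~.
\]
The matrix $(a_{ij})$ is orthogonal, so the first bound gives $|a_{ii}|>1/2$. Since $0\le\hat v_i^T\one=a_{ii}b_i+\sum_{j\ne i}a_{ij}b_j$ and $b_i\ge\beta$, the second forces $a_{ii}>0$. Therefore
\[
\|\hat VV^T-\Id\|_F^2=2\sum_i(1-a_{ii})\le2\sum_i(1-a_{ii}^2)\le\frac18~.\qedhere
\]
\end{proof}

For a $k\times k$ matrix, $\|b\|^2=k$. So the lemma tests $E$ only against two fixed matrices of Frobenius norm $\sqrt k$. In particular, it applies whenever $\|E\|\le\alpha\beta/(32\sqrt k)$.

\subsection{Alignment Algorithm}

Algorithm \ref{alg} discards a random initial segment of the trajectory. It then estimates occupancies on one block and transitions on the next. If a step cannot be carried out, for lack of visits or because $|\hat I|\ne|I_t|$, it returns an arbitrary answer.

\begin{algorithm}[h]
\DontPrintSemicolon
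\KwIn{the source, $t$, $(X_1,\dots,X_m)$}
\KwOut{a partial alignment $\hat\pi$ and a policy $\hat\phi$}
$n\gets\lfloor m/4\rfloor$, and draw $s$ uniformly from $\{n+1,\dots,2n\}$\;
$Y_r\gets X_{s+r-1}$ for $r=1,\dots,2n+1$\;
$N_i\gets$ number of visits to $i$ in $Y_1,\dots,Y_n$\;
$\hat I\gets\{i:N_i\ge nt\}$\;
\For{$i\in\hat I$}{
$n_i\gets\lceil N_i/3\rceil$\;
$\hat M(i,\cdot)\gets$ empirical law of the successors of the first $n_i$ visits to $i$ in $Y_{n+1},\dots,Y_{2n}$\;
}
$\hat L_{ij}\gets\sqrt{N_i/N_j}\,\hat M_{ij}$ for $i,j\in\hat I$\;
$V,\hat V\gets$ oriented right singular vectors of $L_t,\hat L$\;
$\hat\pi(i)\gets\argmax_{j\in I_t}(\hat VV^T)_{ij}$ for $i\in\hat I$\;
\Return{$\hat\pi$ and any policy with $\hat\phi(\cdot|i)=\phi(\cdot|\hat\pi(i))$ on $\hat I$}\;
\caption{Split-Sample Alignment}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose the source is regular and $m\ge Cm_\star$, with $m_\star$ as in \eqref{eq:rate}. For every $\pi_*$, with probability at least $1-\delta$, Algorithm \ref{alg} aligns the heavy states and
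\[
\ell_{\pi_*}(\hat\phi)\le\frac{2\mu(S\setminus I_t)}{1-\gamma}~.
\]
If every state is heavy, then $\hat\phi=\phi_*$ on this event.
\end{theorem}

The size of the state space does not appear in $m_\star$, and the cost of friendliness is not multiplied by $1/\lambda$. Given $L_t$, the alignment takes $O(m+k^3)$ operations. The loss bound also improves on the earlier $2t|S|/(1-\gamma)^2$, though that part is only an application of Lemma \ref{lem:loss}.

\begin{proof}[Proof sketch]
The complete proof is in Appendix \ref{app}. The last two terms of $m_\star$ suffice to identify the heavy states and to estimate their occupancies within a constant factor.

More accurate occupancies would cost a factor $1/\lambda$, but we do not need them. The entry $\hat L_{ij}$ uses only the ratio $N_i/N_j$, and the accuracy of this ratio is governed by the number of round trips between $i$ and $j$. Pairs with few round trips have little direct flow between them, so their entries contribute little. Kac's return time formula makes this tradeoff hold for a whole row at once. As a result, for any fixed matrix $Z$, the error $\|(\hat L-L_t)Z\|_F$ is of order $\|Z\|_F\sqrt{\log(1/\delta)/(mt)}$, and the same holds for the transpose. Lemma \ref{lem:stable} then gives the first term of $m_\star$.
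\end{proof}

\section{Lower Bound}\label{sec:lower}

\subsection{From Chains to Testing Problems}

In this section $c>0$ is a sufficiently small universal constant, and
\begin{equation}\label{eq:range}
k\ge1/c~,\qquad \alpha,t\le c/k~,\qquad \beta,\lambda,\delta\le c~,\qquad g\le t/2~.
\end{equation}
Any regular source with exactly $k\ge2$ heavy states has $\alpha\le1/(k-1)$ and $t\le1/k$. So \eqref{eq:range} covers the feasible parameters up to constants.

Every kernel $M\ge(1-\gamma)\one p_0^T$ comes from a source. Take two actions, both with dynamics $(M-(1-\gamma)\one p_0^T)/\gamma$, and let $\phi$ play the first action at one \emph{marked} heavy state and the second elsewhere. Consider the identity, and a permutation that exchanges the marked state with another heavy state. No policy is correct on the heavy states under both. So if a learner errs with probability at most $\delta$, the two laws of the trajectory satisfy
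\begin{equation}\label{eq:test}
\mathrm{TV}\ge1-2\delta\qquad\text{and}\qquad\mathrm{KL}\ge\log\frac1{4\delta}~.
\end{equation}
The second bound is the Bretagnolle--Huber inequality, which says that the two error probabilities of a test sum to at least $e^{-\mathrm{KL}}/2$ \citep[Chapter 2]{tsybakov}.

\subsection{Lower Bound Counterexamples}

Our main example has $k$ states, all heavy. Let $r=k-4$ and $\tau=2t$. The twins $a,a'$ and the states $z_1,\dots,z_r$ have mass $\tau$ each, a state $z_0$ has mass $15r\tau$, and a hub $o$ has the remaining mass, which is at least $1/2$. Put $J_l=\{z_0,\dots,z_l\}$ and $w=\mu(J_r)=16r\tau\le32c$. For disjoint sets $J,J'$ define the Haar function
\[
f[J,J']=\sqrt{\frac{\mu(J)\mu(J')}{\mu(J)+\mu(J')}}\left(\frac{\one_J}{\mu(J)}-\frac{\one_{J'}}{\mu(J')}\right).
\]
Together with the constant function, the following form an orthonormal basis of $L^2(\mu)$:
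\[
f_1=f[J_r,\{o,a,a'\}]~,\quad f_2=f[\{a,a'\},\{o\}]~,\quad f_3=f[\{a\},\{a'\}]~,\quad h_j=f[\{z_j\},J_{j-1}]\ \ (1\le j\le r)~.
\]
Let $K_l$ be the kernel that resamples from $\mu(\cdot|J_l)$ when the state is in $J_l$, and otherwise stays put. Choose $\theta\in(0,\pi/2)$ with $\sin\theta=7\beta/\sqrt r$, and put $F=f_1\cos\theta+f_3\sin\theta$. Set $p_0=\mu$ and
\begin{equation}\label{eq:hard}
M(x,y)=\frac34\mu_y+\frac18\one_{x=y}+\frac1{8r}\sum_{l=1}^rK_l(x,y)+2\alpha\mu_y\big(f_2(x)F(y)+F(x)f_2(y)\big)~.
\end{equation}
The twins differ only through the small angle $\theta$. The singular vector associated with $f_1$ has overlap of order $\sqrt k$ with $\one$, which magnifies this angle to a friendliness of order $\beta$.

\begin{proposition}\label{prop:hard}
Under \eqref{eq:range}, the kernel \eqref{eq:hard} defines a regular source. If $M'$ is obtained by exchanging $a$ and $a'$, the KL divergence between trajectories of length $m$ from $M$ and $M'$ is at most $Cmt\alpha^2\beta^2/k$.
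\end{proposition}
\begin{proof}
Let $R_l(x,y)=f_2(x)f_l(y)+f_l(x)f_2(y)$ for $l=1,3$. We have
\[
-\sqrt{2w}\le f_1\le1/\sqrt w~,\qquad -2\sqrt{2\tau}\le f_2\le1/\sqrt{2\tau}~,\qquad f_3=(\one_a-\one_{a'})/\sqrt{2\tau}~.
\]
Thus $R_1\ge-8\sqrt r$. Also $|R_3|\le1/\tau$ at $(a,a)$ and $(a',a')$, $|R_3|\le2$ at the four ordered pairs joining $o$ to a twin, and $R_3=0$ elsewhere. Since $\alpha\le c/k$,
\begin{equation}\label{eq:positive}
M(x,y)\ge\frac12\mu_y+\frac1{16}\one_{x=y}~.
\end{equation}
The rows of $M$ sum to one and $M$ is self-adjoint in $L^2(\mu)$. So $M$ is a reversible kernel with stationary law $\mu$, and $M\ge(1-\gamma)\one p_0^T$. All masses are at least $2t$, which gives (R2).

Each $K_l$ fixes $f_1,f_2,f_3$. It fixes $h_j$ if $l<j$ and annihilates $h_j$ otherwise. The eigenvalues and eigenfunctions of $M$ are therefore
\[
\begin{array}{c|c|c|c}
1&\frac14\pm2\alpha&\frac14&\frac18+\frac{j-1}{8r}\\[3pt]\hline
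\rule{0pt}{12pt}\one&(f_2\pm F)/\sqrt2&f_1\sin\theta-f_3\cos\theta&h_j
\end{array}
\]
The eigenvalues are positive and more than $\alpha$ apart, and $\gamma_{ps}\ge3/4$. Since $L_t$ is symmetric, these are its singular values. The singular vector corresponding to an eigenfunction $f$ has overlap $b(f)=\sum_x\sqrt{\mu_x}f(x)$ with $\one$. Clearly $b(\one)\ge1$ and $b(f_3)=0$. By Cauchy--Schwarz, $|b(f_2)|\le\sqrt3$,
\[
b(h_j)\ge\sqrt{\frac{15\tau}{16}}\left(\frac1{\sqrt\tau}-\frac1{\sqrt{15\tau}}\right)>\frac12~,
\qquad
b(f_1)\ge\frac{\sqrt{r(1-w)}}4-\sqrt{3w}\ge\frac{\sqrt r}6~.
\]
Hence $b(f_1\sin\theta-f_3\cos\theta)>\beta$ and $|b(f_2\pm F)|\ge\sqrt r/12-\sqrt3>2$. This proves (R1).

The exchange preserves $\mu$, and $M-M'=4\alpha\sin\theta\,\mu_yR_3(x,y)$. The kernel $M'$ also satisfies \eqref{eq:positive}. Both chains start from stationarity, so bounding KL by $\chi^2$, each transition contributes at most
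\[
\sum_{x,y}\mu_x\frac{(M-M')(x,y)^2}{M'(x,y)}\le16\alpha^2\sin^2\theta\,(2\cdot16\tau+4\cdot8\tau)\le\frac{Ct\alpha^2\beta^2}k~.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}. If a learner aligns the heavy states with probability at least $1-\delta$ for every regular source and every $\pi_*$, then $m\ge m_\star/C$. If it need only output a policy equal to $\phi_*$ on $\pi_*^{-1}(I_t)$, the same bound holds with $\log\frac1{t\delta}$ replaced by $\log\frac1\delta$.
\end{theorem}
\begin{proof}
Alignment yields such a policy, and it suffices to bound $m$ below by each term separately. The first term follows from Proposition \ref{prop:hard} and \eqref{eq:test}, with $a$ marked.

For the other terms, to \emph{split} a state $x$ is to replace it by $x_1,x_2$, reporting each visit to $x$ independently as $x_1$ or $x_2$ with probabilities $4/5$ and $1/5$. This preserves reversibility and the reset inequality, and it adds only a zero eigenvalue. In the rescaled matrix, the diagonal entry $M(x,x)$ becomes the block $M(x,x)uu^T$, where $u=(2,1)^T/\sqrt5$. The singular vectors of $uu^T$ have overlaps $3/\sqrt5$ and $1/\sqrt5$ with $\one$.

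\emph{The second term.} Let $M=(1-\lambda)\Id+\lambda\one\mu^T$ and $p_0=\mu$. Then $M\ge(1-\gamma)\one p_0^T$ and $\gamma_{ps}\ge\lambda$. A trajectory is determined by its refresh times, whose law does not depend on $\mu$, and by independent draws from $\mu$, at most $1+\lambda m$ in expectation. Exchanging two states of masses $h(t+g)$ and $h(t-g)$ therefore gives
\begin{equation}\label{eq:sticky}
\mathrm{KL}\le(1+\lambda m)\,2hg\log\frac{t+g}{t-g}\le8h(1+\lambda m)\frac{g^2}t~.
\end{equation}
Take two such states $x,y$ with $h=5$, and spread the remaining mass over states of mass at most $t/2$. Split $x$ and $y$, and mark $x_1$. The heavy states are $x_1,x_2,y_1$, and (R2) holds. The matrix $L_t$ is within $\lambda$ in operator norm of the block diagonal matrix $\diag(uu^T,4/5)$, which is $(1/5,1/\sqrt5)$-friendly. So (R1) holds by continuity when $c$ is small. Now exchange $(x_1,x_2)$ with $(y_1,y_2)$. Splitting cannot increase KL, and $40g^2/t\le10t$ is small. So \eqref{eq:test} and \eqref{eq:sticky} give
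\begin{equation}\label{eq:second}
m\ge\frac{t}{C\lambda g^2}\log\frac1\delta~.
\end{equation}

For alignment, we also use the unsplit chain with one state of mass $t+g$, with $N-1$ states of mass $t-g$ where $N=\lfloor1/t\rfloor$, and with all other masses at most $t/2$. Its matrix $L_t$ is $1\times1$, so the source is regular. The learner must locate the heavy state among $N$ positions, and the pairwise divergences obey \eqref{eq:sticky} with $h=1$. Fano's inequality gives $8(1+\lambda m)g^2/t\ge(1-\delta)\log N-\log2$. Hence $m\ge t\log(1/t)/(C\lambda g^2)$.

\emph{The third term.} Let $q=\lfloor\log_8(t\lambda/(1-\gamma))\rfloor$, so that $\log\frac\lambda{1-\gamma}\le q\log8+\log\frac8t$. By \eqref{eq:second}, $\frac1\lambda\log\frac8t\le Cm$. It remains to show that $q/\lambda\le Cm$ when $q\ge1$.

On the path $\{0,\dots,q\}$, let $\mu_i=t4^{i-q}$ for $i<q$, and give $q$ the remaining mass, which is at least $1-t/3$. Let $K$ be the Metropolis chain for $\mu$ that proposes each direction with probability $1/2$. In a nonempty set avoiding $q$, the largest element carries at least $3/4$ of the mass and leaves the set with probability at least $1/2$. So $K$ has conductance at least $3/8$. By Cheeger's inequality its spectral gap is at least $(3/8)^2/2>1/16$. Start at state $0$, and let
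\[
M=(1-16\lambda-\lambda/q)\Id+16\lambda K+(\lambda/q)\one\mu^T~.
\]
Its nontrivial eigenvalues lie in $[0,1-\lambda]$, and $M(x,0)\ge\lambda t8^{-q}\ge1-\gamma$ for every $x$. Split the state $q$ and mark one copy. The two copies are the only heavy states, and $L_t=M(q,q)uu^T$ with $M(q,q)\ge1/2$, so the source is regular.

Exchanging the copies affects only trajectories that reach $q$. To do so requires one jump by $\one\mu^T$ or at least $q$ steps of $K$. By Markov's inequality this has probability at most $17\lambda m/q$. Now \eqref{eq:test} gives $m\ge q/(34\lambda)$.
\end{proof}

In the example \eqref{eq:hard} no state is discarded and the pseudospectral gap is constant. So the first term of $m_\star$ is already necessary for the exact recovery statement $\hat\phi=\phi_*$ on rapidly mixing chains.

\section{Offline Imitation without Friendliness}\label{sec:general}

\subsection{Rounding to Graph Isomorphism}

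Friendliness excludes many learnable sources. For example, it fails whenever $|S|\ge2$, $\mu$ is uniform and all states are heavy, because $\one$ is then itself a singular vector. In such cases we use our exact knowledge of the source to round away the noise.

Generators for the automorphism group of an edge-colored directed graph on $N$ vertices, and an isomorphism to a second such graph, can be found in time $\exp((\log N)^{O(1)})$. This follows from \citet{babai} through standard reductions \citep{mathon}.

\begin{lemma}\label{lem:round}
For every $N\times N$ matrix $B$ and $\xi>0$, there is a permutation group $G$, depending only on $B$ and $\xi$, such that $\|B^\omega-B\|_{\max}\le2N^2\xi$ for all $\omega\in G$. Given $B$, $\xi$ and any $\hat B$ with $\|\hat B-B^{\pi_*}\|_{\max}\le\xi$, one can find generators of $G$ and an element of the coset $G\pi_*$ in quasipolynomial time.
\end{lemma}
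\begin{proof}
Sort the entries of $B$, cut the list at every gap larger than $2\xi$, and give each piece its own color. Each piece has diameter at most $2N^2\xi$. Let $G$ be the automorphism group of the colored matrix. Give each entry of $\hat B$ the color of the nearest entry of $B$. This reproduces the coloring of $B^{\pi_*}$ exactly, so the isomorphisms between the two colored matrices form $G\pi_*$.
\end{proof}

\begin{theorem}\label{thm:margin}
Assume (R2) and (R3). In place of (R1), suppose we are given $\eta\in(0,1]$ such that $\|L_t^\omega-L_t\|_{\max}\ge\eta$ for every permutation $\omega$ of $I_t$ with $\phi^\omega\ne\phi$ on $I_t$. Replace the first term of $m_\star$ by $\frac{k^4}{t\eta^2}\log\frac k\delta$. Then $m\ge Cm_\star$ observations suffice to recover $\phi_*$ on $\pi_*^{-1}(I_t)$ with probability at least $1-\delta$, and hence to attain the loss in Theorem \ref{thm:main}. Given $L_t$, the time is $O(m)$ plus a quasipolynomial in $k$.
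\end{theorem}
\begin{proof}
Form $\hat L$ as in Algorithm \ref{alg} and put $\xi=\eta/(4k^2)$. Apply Lemma \ref{lem:counts}, and apply Proposition \ref{prop:error} to each coordinate vector with $p=2\log(2k/\delta)$. Neither uses (R1). By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\hat I=\pi_*^{-1}(I_t)$ and $\|\hat L-L_t^{\pi_*}\|_{\max}\le\xi$. Lemma \ref{lem:round} returns $\omega\pi_*$ on $\hat I$, where $\|L_t^\omega-L_t\|_{\max}\le\eta/2$. So $\phi^{\omega\pi_*}=\phi_*$ on $\hat I$.
\end{proof}

This hypothesis is weaker than (R1). Indeed, if (R1) holds and $\|L_t^\omega-L_t\|_{\max}\le\alpha\beta/(32k^{3/2})$, then Lemma \ref{lem:stable} applies to $\hat L=L_t^\omega$. In that case $\hat VV^T$ is the permutation matrix of $\omega$, which must be the identity.

\subsection{An Algorithm for Every Source}

Some sources cannot be imitated at all, because a symmetry of the observed process changes the policy. For a guarantee without structural conditions, we therefore compare with the best learner for the given source.

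\begin{theorem}\label{thm:universal}
There is an algorithm with the following property, given any source and parameters $m_0,\epsilon,\delta>0$. Suppose some learner, which may be tailored to the source and have unlimited computation, attains loss at most $\epsilon$ from $m_0$ observations with probability at least $1-\delta$ for every $\pi_*$. Then the algorithm attains loss at most $5\epsilon/(1-\gamma)$ with probability at least $1-4\delta$ for every $\pi_*$, using
\[
m=\mathrm{poly}\left(m_0,|S|,\frac1{1-\gamma},\frac1\epsilon,\frac1\delta\right)
\]
observations. Its running time is polynomial in $m$ and $|A|$, plus a quasipolynomial in $|S|$.
\end{theorem}
\begin{proof}
Let $N=|S|$, $\Delta=N^{-2}\min\{\epsilon/2,(1-\gamma)\delta/m_0\}$ and $\xi=\Delta/(2N^2)$. Let $\hat Q_{ij}$ be the fraction of observed transitions that go from $i$ to $j$. Because of resets, the law of the chain $r$ steps after any state is within $\gamma^r$ of stationarity in total variation. So the variables $\zeta_s=\one\{X_s=i,X_{s+1}=j\}-Q_{ij}^{\pi_*}$ satisfy $|\E\zeta_s\zeta_{s'}|\le\gamma^{s'-s-1}$ for $s<s'$, and
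\begin{equation}\label{eq:Q}
\E(\hat Q_{ij}-Q^{\pi_*}_{ij})^2\le\frac3{(1-\gamma)(m-1)}~.
\end{equation}
If $m-1\ge3N^2/((1-\gamma)\xi^2\delta)$, then $\|\hat Q-Q^{\pi_*}\|_{\max}\le\xi$ with probability at least $1-\delta$. Lemma \ref{lem:round} with $B=Q$ then finds the coset $G\pi_*$.

The first observation may still carry information, since $G$ need not preserve $p_0$. The algorithm therefore draws $\pi$ from the coset with probability proportional to $p_0(\pi(X_1))$, and outputs $\phi^\pi$. To do so it draws the image of $X_1$ from its orbit with weights $p_0$, and then draws a uniform element of the coset with that image. This takes polynomial time using a stabilizer chain \citep{fhl}.

At a cost of $\delta$ in probability, we may analyze the idealized algorithm that is always handed the correct coset. The law of its loss does not depend on $\pi_*$, so we may take $\pi_*$ uniform in $G$. Then $\pi$ is a draw from the posterior of $\pi_*$ given $X_1$. As in the analysis of posterior sampling \citep{rvr}, the pairs $(\pi,X_1)$ and $(\pi_*,X_1)$ have the same law.

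For $\omega\in G$ we have $\|Q^\omega-Q\|_{\max}\le\Delta$, and therefore
\[
|\mu_i^\omega-\mu_i|\le N\Delta~,\qquad\mu_i\|M^\omega(i,\cdot)-M(i,\cdot)\|_1\le2N\Delta~.
\]
Run two fresh trajectories $Y,Y'$ of length $m_0$ from $X_1$, with kernels $M^{\pi_*}$ and $M^\pi$, coupled maximally at each step while they agree. Since $p_0\le\mu/(1-\gamma)$, the law of each $\pi_*(Y_s)$ is at most $\mu/(1-\gamma)$. Hence
\[
\Pr(Y\ne Y')\le m_0\sum_{i:\mu_i>0}\frac{\mu_i}{1-\gamma}\cdot\frac{N\Delta}{\mu_i}\le\delta~.
\]
Both $(\pi_*,Y)$ and $(\pi,Y')$ are valid instances for the reference learner. Run it on both with the same random bits. With probability at least $1-3\delta$ it returns one policy $\psi$ with $\ell_{\pi_*}(\psi)\le\epsilon$ and $\ell_\pi(\psi)\le\epsilon$. By Lemma \ref{lem:loss},
\[
(1-\gamma)\,\ell_{\pi_*}(\phi^\pi)\le d_{\pi_*}(\phi^\pi)\le d_{\pi_*}(\psi)+d_\pi(\psi)+2\|\mu^\pi-\mu^{\pi_*}\|_1\le5\epsilon~.\qedhere
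\]
\end{proof}

A reduction in the opposite direction explains the running time.

\begin{proposition}
If the guarantee of Theorem \ref{thm:universal} can be attained in polynomial time, then isomorphism of graphs with trivial automorphism group is decidable in randomized polynomial time.
\end{proposition}
\begin{proof}
Given such a graph on $N$ vertices with Laplacian $\Lambda$, let $S=A$ be its vertex set. Give every action the dynamics $\Id-\Lambda/N$, and take $\phi(i|i)=1$, $p_0$ uniform and $\gamma=1/2$. The off-diagonal entries of $Q$ are $1/N^2$ on edges and $1/(2N^2)$ elsewhere. By \eqref{eq:Q}, exhaustive search recovers $\pi_*$ with probability $15/16$ from $m_0=\mathrm{poly}(N)$ observations.

Simulate the corresponding chain of a second graph, and run the algorithm with $\epsilon=1/(20N)$ and $\delta=1/16$. If the graphs are isomorphic, then with probability at least $3/4$ the loss $\frac2N\sum_i(1-\hat\phi(\pi_*(i)|i))$ is at most $1/(2N)$. The most likely action at each $i$ is then $\pi_*(i)$. We accept only if this map is an isomorphism.
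\end{proof}

\section{Conclusion and Future Work}

We determined the minimax sample complexity of aligning the heavy states of a friendly chain. It separates into the costs of breaking symmetry, locating the threshold, and reaching stationarity. We also showed that friendliness is not needed for learning with polynomial overhead, provided one can solve graph isomorphism.

Some gaps remain. When only the policy on the heavy states is required, our bounds on the second term differ by $\log\frac1{t\delta}$ against $\log\frac1\delta$. The lower bound concerns exact correctness on those states, and does not give the optimal rate at every level of loss. We have not optimized the polynomials in Section \ref{sec:general}, and we do not know whether an efficient algorithm can avoid the factor $1/(1-\gamma)$ in the loss of Theorem \ref{thm:universal}.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app}

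The estimates in Algorithm \ref{alg} commute with relabeling, so we assume that $\pi_*$ is the identity. We write $L=L_t$ and extend $Y$ to an infinite trajectory of $M$. For a random variable, $\|\cdot\|_{L^p}$ is its $p$th moment norm. We use two concentration results.

\begin{theorem}[\citealp{paulin}, Section 3.2 of the corrected version]\label{thm:paulin}
Let $Y$ be stationary, and let $f$ have mean zero and variance $v$ under $\mu$, with $|f|\le1$. Then for $z>0$,
\[
\Pr\Big(\Big|\sum_{r=1}^nf(Y_r)\Big|\ge z\Big)\le2\exp\left(-\frac{z^2\gamma_{ps}}{8(n+1/\gamma_{ps})v+20z}\right).
\]
\end{theorem}

\begin{theorem}[\citealp{pinelis}]\label{thm:pinelis}
Let $\xi_1,\dots,\xi_N$ be independent mean-zero vectors in a Hilbert space, with $\|\xi_r\|\le h$ and $\sum_r\E\|\xi_r\|^2\le v$. For $p\ge2$, the $L^p$ norm of $\max_{q\le N}\|\sum_{r\le q}\xi_r\|$ is at most $C(\sqrt{pv}+ph)$.
\end{theorem}

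Let $x_i=N_i/(n\mu_i)$, and let $\mathcal G$ be the event that $x_i\in[1/2,3/2]$ for all $i\in I_t$. The next lemma is the only place where mixing enters.

\begin{lemma}\label{lem:counts}
Assume (R2), (R3) and $n\ge C\big(\frac t{\lambda g^2}\log\frac1{t\delta}+\frac1\lambda\log\frac\lambda{1-\gamma}\big)$. With probability at least $1-\delta/2$, the event $\mathcal G$ holds, $\hat I=I_t$, and every $i\in I_t$ is visited at least $n_i$ times in $Y_{n+1},\dots,Y_{2n}$.
\end{lemma}
\begin{proof}
Since $t/g^2\ge1$, we have $\lambda n\ge1+\log\frac\lambda{1-\gamma}$. The law of $Y_1$ is $\nu^TM^n$, where $\nu^T=\frac1n\sum_{r=0}^{n-1}p_0^TM^r$. By induction on $r$,
\[
p_0^TM^r=\gamma^rp_0^TP_\phi^r+(1-\gamma)\sum_{q<r}\gamma^qp_0^TP_\phi^q\le\gamma^rp_0^TP_\phi^r+\mu^T~.
\]
So $\nu\le(1+\frac1{(1-\gamma)n})\mu$, and $\chi^2(\nu\|\mu)\le\frac1{(1-\gamma)n}$. If $r$ attains the maximum defining $\gamma_{ps}$, then $r\gamma_{ps}\le1$ and $\|M^n\|_0^2\le(1-r\gamma_{ps})^{\lfloor n/r\rfloor}\le e^{1-\lambda n}$. It follows that
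\[
\chi^2(\nu^TM^n\|\mu)\le\frac{e^{1-\lambda n}}{(1-\gamma)n}\le\frac1{\lambda n}\le1~.
\]
By Cauchy--Schwarz, an event of probability at most $\delta^2/8$ for the stationary chain has probability at most $\delta/2$ for $Y$. We may therefore work with the stationary chain.

By Theorem \ref{thm:paulin}, the frequency of a set $J$ in a block of length $n$ differs from $\mu(J)$ by $z$ or more with probability at most $2\exp(-n\lambda z^2/(16\mu(J)+20z))$. For each state with $\mu_i\ge t/4$, take $J=\{i\}$ and $z=g\mu_i/(2t)$. Pack the other states greedily into groups of mass at most $t/2$, all but one of mass at least $t/4$, and take $z=t/2$ for each group. There are at most $5/t$ sets in all. Over both blocks, the probability of any such deviation is at most
\[
\frac{20}t\exp\left(-\frac{n\lambda g^2}{416\,t}\right)\le\frac{\delta^2}8~.
\]
Suppose none occurs. A heavy state has frequency at least $(t+g)(1-g/(2t))\ge t$. Any other singleton has frequency at most $t-g+g/2<t$, and each group has frequency less than $t$. So $\hat I=I_t$. In both blocks the count of each heavy state lies in $[n\mu_i/2,3n\mu_i/2]$. This gives $\mathcal G$, and shows that the second count is an integer no smaller than $N_i/3$.
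\end{proof}

Next we control the ratios $N_i/N_j$. Let $T_j$ and $T_i^+$ denote hitting and return times, and define the \emph{capacity} $\kappa_{ij}=\mu_i\Pr_i(T_j<T_i^+)$ for $i\ne j$. We use three classical facts about finite irreducible chains \citep[Chapters 2 and 3]{af}:
\begin{itemize}
\item Kac's formula: $\E_iT_i^+=1/\mu_i$.
\item The commute time identity: $1/\kappa_{ij}=\E_iT_j+\E_jT_i$. In particular $\kappa_{ij}=\kappa_{ji}$.
\item The Dirichlet principle: for a reversible chain, $\kappa_{ij}$ is the minimum of $\langle h,(\Id-M)h\rangle_\mu$ over functions with $h(i)=1$ and $h(j)=0$.
\end{itemize}

\begin{lemma}\label{lem:ratio}
For distinct $i,j\in I_t$ and $p\ge2$, we have $\|(x_i-x_j)\one_{\mathcal G}\|_{L^p}\le C\sqrt{p/(n\kappa_{ij})}$.
\end{lemma}
\begin{proof}
Put $v=n\kappa_{ij}$. If $p>v$ the claim is trivial, because $|x_i-x_j|\le1$ on $\mathcal G$. So assume $p\le v$.

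Call a visit to $i$ or $j$ a \emph{crossing} if the next visit to $\{i,j\}$ is at the other state. Let $O_i$ and $O_j$ count the crossings from $i$ and from $j$ that begin by time $n$. The two kinds alternate, so $|O_i-O_j|\le1$.

By the strong Markov property, the crossing indicators of successive visits to $i$ are independent Bernoulli variables of mean $\kappa_{ij}/\mu_i$. The quantity $O_i-vx_i$ is the centered sum of the first $N_i$ of them, and $N_i\le3n\mu_i/2$ on $\mathcal G$. Theorem \ref{thm:pinelis} gives
\[
\|(O_i-vx_i)\one_{\mathcal G}\|_{L^p}\le C(\sqrt{pv}+p)\le C\sqrt{pv}~.
\]
The same holds for $j$ with the same $v$, since $\kappa_{ji}=\kappa_{ij}$. Hence $v\|(x_i-x_j)\one_{\mathcal G}\|_{L^p}\le1+C\sqrt{pv}\le C\sqrt{pv}$.
\end{proof}

For $i,j\in I_t$ put $W_{ij}=Q_{ij}/(\mu_i\mu_j)$, so that $L_{ij}=\sqrt{Q_{ij}W_{ij}}$. Since $W_{ij}=M_{ij}/\mu_j=M^*_{ji}/\mu_i$,
\begin{equation}\label{eq:W}
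\text{every row sum and every column sum of $W$ is at most $1/t$.}
\end{equation}

\begin{lemma}\label{lem:capacity}
Let $B_{ij}=L_{ij}/\sqrt{\kappa_{ij}}$ for distinct $i,j\in I_t$, and $B_{ii}=0$. Then $\|B\|\le\sqrt{8/t}$.
\end{lemma}
\begin{proof}
The chain $\bar M=(M+M^*)/2$ is reversible and irreducible. Let $H_{ij}$ be its mean hitting time from $i$ to $j$, with $H_{ii}=0$. Consider $h(y)=\Pr_y(T_i<T_j)$ for the original chain. This function is $M$-harmonic off $\{i,j\}$, with $h(i)=1$ and $h(j)=0$. By the Dirichlet principle and the commute time identity for $\bar M$,
\[
\kappa_{ij}=\langle h,(\Id-M)h\rangle_\mu=\langle h,(\Id-\bar M)h\rangle_\mu\ge\frac1{H_{ij}+H_{ji}}~.
\]
Consequently $0\le B_{ij}\le\sqrt{Q_{ij}H_{ji}W_{ij}}+\sqrt{Q_{ij}H_{ij}W_{ij}}$.

Kac's formula for $\bar M$ gives $\sum_j\mu_i\bar M_{ij}H_{ji}=1-\mu_i$. As $Q_{ij}\le2\mu_i\bar M_{ij}=2\mu_j\bar M_{ji}$, we obtain $\sum_jQ_{ij}H_{ji}\le2$ for each $i$, and $\sum_iQ_{ij}H_{ij}\le2$ for each $j$. For unit vectors $y,z$, Cauchy--Schwarz and \eqref{eq:W} now give
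\[
|y^TBz|\le\Big(\sum_{i,j}y_i^2Q_{ij}H_{ji}\Big)^{1/2}\Big(\sum_{i,j}z_j^2W_{ij}\Big)^{1/2}+\Big(\sum_{i,j}y_i^2W_{ij}\Big)^{1/2}\Big(\sum_{i,j}z_j^2Q_{ij}H_{ij}\Big)^{1/2}\le2\sqrt{\frac2t}~.\qedhere
\]
\end{proof}

On $\mathcal G$, define $\hat M$ and $\hat L$ on $I_t$ from the first $n_i$ visits to each $i$ after time $n$ in the infinite trajectory. On the event of Lemma \ref{lem:counts}, these are the matrices that the algorithm computes. Let $E=\hat L-L$ on $\mathcal G$, and $E=0$ otherwise.

\begin{proposition}\label{prop:error}
Let $Z$ be a deterministic matrix with rows indexed by $I_t$, and let $2\le p\le nt$. Then $\|EZ\|_F$ and $\|E^TZ\|_F$ both have $L^p$ norm at most $C\sqrt{p/(nt)}\,\|Z\|_F$.
\end{proposition}
\begin{proof}
Write $E=E'+E''$, where both parts vanish off $\mathcal G$, and on $\mathcal G$
\[
E'_{ij}=\big(\sqrt{x_i/x_j}-1\big)L_{ij}~,\qquad E''_{ij}=\sqrt{N_i/N_j}\,(\hat M_{ij}-M_{ij})~.
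\]

Since $x_i,x_j\ge1/2$ on $\mathcal G$, we have $|\sqrt{x_i/x_j}-1|\le|x_i-x_j|$ there. Lemma \ref{lem:ratio} gives $\|E'_{ij}\|_{L^p}\le C\sqrt{p/n}\,B_{ij}$. Let $|Z|$ be the entrywise absolute value of $Z$. By the triangle inequality in $L^{p/2}$ and in $L^p$, and then by Lemma \ref{lem:capacity},
\[
\big\|\,\|E'Z\|_F\big\|_{L^p}^2\le\sum_{i,l}\Big(\sum_j\|E'_{ij}\|_{L^p}|Z_{jl}|\Big)^2\le\frac{Cp}n\big\|B|Z|\big\|_F^2\le\frac{Cp}{nt}\|Z\|_F^2~.
\]
The same argument with $B^T$ handles the transpose.

For $E''$, condition on $Y_1,\dots,Y_{n+1}$ with $\mathcal G$ holding. This fixes every $N_i$ and $n_i$. The rest of the trajectory can be generated from independent variables $y_{i,r}\sim M(i,\cdot)$, where $y_{i,r}$ is the successor of the $r$th visit to $i$ after time $n$. Let $\Xi_{i,r}=n_i^{-1}\sqrt{N_i/N_j}\,e_ie_j^T$ if $y_{i,r}=j\in I_t$, and $\Xi_{i,r}=0$ if $y_{i,r}\notin I_t$. Then
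\[
E''=\sum_{i\in I_t}\sum_{r\le n_i}(\Xi_{i,r}-\E\,\Xi_{i,r})~.
\]
The nonzero entry of $\Xi_{i,r}$ is at most $3/\sqrt{N_iN_j}\le6/(nt)$. Writing $Z_j$ for the $j$th row of $Z$, the column sums in \eqref{eq:W} give
\[
\sum_{i,r}\E\|\Xi_{i,r}Z\|_F^2=\sum_{i,j}\frac{N_iM_{ij}}{n_iN_j}\|Z_j\|^2\le\frac6n\sum_{i,j}W_{ij}\|Z_j\|^2\le\frac6{nt}\|Z\|_F^2~.
\]
For $\Xi_{i,r}^TZ$ the row $Z_i$ appears in place of $Z_j$, and the row sums give the same bound. By Theorem \ref{thm:pinelis}, both conditional $L^p$ norms are at most $C\big(\sqrt{p/(nt)}+p/(nt)\big)\|Z\|_F$. Use $p\le nt$ and remove the conditioning.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $L=U\Sigma V^T$ and $b=V^T\one$. The matrices $V\diag(b)$ and $U\diag(b)$ are deterministic, with Frobenius norm $\sqrt{|I_t|}\le\sqrt k$. Let $p=2\log(2/\delta)$. When $m\ge Cm_\star$, we have $2\le p\le nt$. By Proposition \ref{prop:error} and Markov's inequality, with probability at least $1-e^{-p}\ge1-\delta/2$ the quantity $\Gamma$ of Lemma \ref{lem:stable} satisfies
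\[
\Gamma\le e\,\|\Gamma\|_{L^p}\le C\sqrt{\frac{kp}{nt}}\le\frac{\alpha\beta}{16}~.
\]
The last step holds by the first term of $m_\star$, once the constant in the theorem is large enough. By the other two terms, the event of Lemma \ref{lem:counts} also has probability at least $1-\delta/2$.

On both events $\hat I=I_t$ and $\|\hat VV^T-\Id\|_F<1/2$. Every row of $\hat VV^T$ then has its unique maximum on the diagonal, so $\hat\pi$ is correct on $I_t$. Thus $\hat\phi=\phi_*$ on the heavy states and $d_{\pi_*}(\hat\phi)\le2\mu(S\setminus I_t)$. Lemma \ref{lem:loss} gives the bound on the loss.
\end{proof}

\end{document}
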